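# The number of determinants in averages of characteristic polynomials for the orthogonal and symplectic ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the average of a product of $m$ characteristic polynomials of degree $2n$, at independent points, in the orthogonal or symplectic ensemble with any weight. After multiplication by a Vandermonde determinant, the method of Mehta and Normand writes it as a sum of $\binom{n+k}{k}$ determinants of size $m$, where $k=[m/2]$. We ask how many determinants of arbitrary complex functions are needed. The sum can be shortened by a factor growing exponentially with $\ell=\min(n,k)$, and never by more than $2^\ell$. The base of the exponential can be taken as close to $3/2$ as one likes when $(n+k)/\ell$ is large enough. For $m=4$ or $5$ the $n^2/2+O(n)$ determinants can be replaced by $2n^2/5+O(n)$, and if limits of sums are allowed the least number is $n^2/3+O(n)$.

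## 1. Introduction

In the unitary ensemble an average of characteristic polynomials is given by one determinant of orthogonal polynomials. For the orthogonal and symplectic ensembles Mehta and Normand [1] found instead a long sum of determinants of skew-orthogonal polynomials. We study here how short such a sum can be made.

Let $w\ge0$ be a weight on the real line, not almost everywhere zero, and let $\Delta$ denote the Vandermonde product. The two ensembles are the following.

- For $\beta=1$ there are $d$ eigenvalues with density proportional to $|\Delta(\mathbf y)|\prod_j\sqrt{w(y_j)}$, and $\chi(x):=\prod_j(x-y_j)$.
- For $\beta=4$ there are $n$ eigenvalues with density proportional to $\Delta^4(\mathbf y)\prod_j w(y_j)$, and $\chi(x):=\prod_j(x-y_j)^2$, of degree $d=2n$.

All moments of $\sqrt w$, respectively $w$, are assumed finite. For $m\ge1$ put

$$F(x_1,\dots,x_m):=\Delta(\mathbf x)\,\langle\chi(x_1)\cdots\chi(x_m)\rangle \tag{1.1}$$

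and

$$n:=[d/2],\quad k:=[m/2],\quad N:=n+k,\quad \ell:=\min(n,k),\quad T:=\binom Nk. \tag{1.2}$$

We look for expressions

$$F=\sum_{\alpha=1}^{r}\det\left[\varphi^{\alpha}_i(x_j)\right]_{i,j=1,\dots,m} \tag{1.3}$$

in which the $\varphi_i^\alpha$ are any complex valued functions. Let $\rho$ be the least possible $r$. Let $\underline\rho$ be the least $r$ such that $F$ is a pointwise limit of sums of $r$ such determinants. For $d$ even, the sums (2.2.11) and (2.2.16) of [1] have $T$ terms. For $d$ odd, the sum (2.2.17) of [1] has at least $T$ terms.

Our results, valid for both ensembles and every weight, are as follows.

**(i)** The numbers $\rho$ and $\underline\rho$ depend only on $n$ and $k$, and are symmetric in them. They satisfy

$$2^{-\ell}\,T\ \le\ \binom{2N}{\ell}\Big/\binom{2\ell}{\ell}\ \le\ \underline\rho\ \le\ \rho\ \le\ T. \tag{1.4}$$

One has $\underline\rho=T$ if and only if $\ell\le1$.

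**(ii)** There are absolute constants $C$ and $\theta<1$ such that for all $n$ and $k$

$$\rho\le C\,\theta^{\ell}\,T. \tag{1.5}$$

**(iii)** For every $\theta$ with $2/3<\theta<1$ there is a $C$ such that (1.5) holds whenever $N\ge C\ell$.

**(iv)** For $\ell=2$, where $T=N(N-1)/2$, one has

$$\rho\le\frac25N^2+O(N),\qquad \frac{N^2}{3}-\frac N6\ \le\ \underline\rho\ \le\ \frac{N^2}{3}+\frac{8N}{3}. \tag{1.6}$$

When all the $x_j$ tend to $x$, each determinant divided by $\Delta(\mathbf x)$ becomes a multiple of a Wronskian. The upper bounds therefore shorten the formulas of [1] for the moments $\langle\chi(x)^m\rangle$. For one fixed weight there can be no lower bound for moments, since any polynomial of degree $md$ is a single Wronskian of $m$ complex polynomials of degree less than $d+m$ [2]. The formulas of [1], however, have the same coefficients for all weights once the polynomials are normalized. For $\beta=1$ and $d$ even we show in section 2.1.3 that the shortest moment formula of this kind has exactly $\rho$ terms.

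If pfaffians are admitted, a single one suffices, as shown by Borodin and Strahov [3]. For $m$ even, $F$ is a power of a 2-form, known in physics as an antisymmetrized geminal power [4], and $\rho$ and $\underline\rho$ are its skew-symmetric rank and border rank [5]. The lower bound (1.4) uses the standard method of flattening a tensor into a matrix. Zweig and Bruna [6] applied this method to a pfaffian, and their argument already gives the order $n^k$ for fixed $k$. Exponential lower bounds for related ranks of fermionic states appear in [7]. The symmetric analogue, in which a power of a quadratic form is written as a sum of powers of linear forms, is treated in [8].

The new part of this paper is the construction of the short sums in (ii)–(iv). We know of no earlier expansion of a power of a 2-form which saves an exponential factor, or which attains the flattening bound asymptotically for $k=2$.

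## 2. Bounds on the number of determinants

We identify $\varphi_1\wedge\dots\wedge\varphi_m$ with $\det[\varphi_i(x_j)]$ and call such a form decomposable. The rank of a form is the least number of decomposable forms with that sum. Its border rank is the least $r$ such that it is a limit of forms of rank at most $r$. Linear maps of the underlying space, and contractions $\iota_g$ with a linear functional $g$, send decomposable forms to decomposable forms. They therefore increase neither rank.

Let $\mathcal P$ be the space of polynomials of degree less than $d+m$, so that $F\in\Lambda^m\mathcal P$. Lagrange interpolation at $d+m$ fixed points projects all functions onto $\mathcal P$ and respects pointwise limits. Hence $\rho$ and $\underline\rho$ are the rank and border rank of $F$ in $\Lambda^m\mathcal P$.

### 2.1 The average as a power of a 2-form

For independent vectors $e_1,f_1,\dots,e_N,f_N$ put $\omega_i:=e_i\wedge f_i$. The $\omega_i$ commute and have square zero. Let $E_j$ be the elementary symmetric function of degree $j$, and

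$$E_{N,k}:=E_k(\omega_1,\dots,\omega_N)=\frac1{k!}(\omega_1+\dots+\omega_N)^k. \tag{2.1.1}$$

We show that in a suitable basis $F$ is a non-zero multiple of $E_{N,k}$ for $m$ even, and of $E_{N,k}\wedge v$ for $m$ odd, where $v$ is one more independent vector. The factor $v$ can be removed by a contraction, so it changes neither rank. Thus $\rho$ and $\underline\rho$ are the rank $\rho(N,k)$ and the border rank $\underline\rho(N,k)$ of $E_{N,k}$.

#### 2.1.1 The case $d$ even

Let $\langle\cdot,\cdot\rangle_\beta$ be the anti-symmetric products

$$\langle f,h\rangle_4=\int(fh'-f'h)\,w\,dx,\qquad \langle f,h\rangle_1=\iint f(x)h(y)\,{\rm sign}(y-x)\sqrt{w(x)w(y)}\,dx\,dy.$$

Choose real polynomials $P_j$ of degree $j$, with leading coefficients $\kappa_j$, such that $\langle P_{2i},P_{2i+1}\rangle_\beta=1$ and all other products $\langle P_i,P_j\rangle_\beta$ with $i<j$ vanish. We call such a sequence skew-orthonormal. It exists because the leading pfaffians of the matrix $\langle x^i,x^j\rangle_\beta$ are positive multiples of normalization integrals.

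We follow [1], keeping the $x_j$ distinct. For $\beta=1$ and ordered eigenvalues, $\Delta(\mathbf y)\Delta(\mathbf x)\prod_j\chi(x_j)$ is the Vandermonde determinant of all $d+m$ variables. For $\beta=4$, $\Delta^4(\mathbf y)\Delta(\mathbf x)\prod_j\chi(x_j)$ is the confluent one with each $y_j$ doubled. Write this determinant in the basis $P_j$, expand it along the columns containing the $x_j$, and integrate with de Bruijn's formulas [9]. This gives

$$F={\rm const.}\sum_{|I|=m}\pm\,{\rm pf}\left[\langle P_i,P_j\rangle_\beta\right]_{i,j\notin I}\ \bigwedge_{i\in I}P_i, \tag{2.1.2}$$

with indices in $\{0,\dots,d+m-1\}$. The pfaffian vanishes unless the complement of $I$ is a union of pairs $\{2i,2i+1\}$. In that case both it and the sign are $+1$. With $e_i=P_{2i-2}$ and $f_i=P_{2i-1}$ we get

$$\kappa_d\cdots\kappa_{d+m-1}\,F=\begin{cases}E_{N,k}& m\text{ even}\\ E_{N,k}\wedge P_{2N}& m\text{ odd,}\end{cases} \tag{2.1.3}$$

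the constant being fixed by the term of highest degree.

#### 2.1.2 The case $\beta=1$ with $d$ odd

Now de Bruijn's pfaffian is bordered by the numbers $g(P_i)$, where $g(f):=\int f\sqrt w\,dx$. Hence $F$ is a non-zero multiple of $\iota_gF'$, where $F'$ is the right hand side of (2.1.3) with $(d,m)$ replaced by $(d-1,m+1)$.

If $m$ is odd, then $F'=E_{N+1,k+1}$. The symplectic group is transitive on non-zero functionals, so we may take $g$ to be the coordinate along $e_{N+1}$. Then $\iota_gF'=E_{N,k}\wedge f_{N+1}$.

If $m$ is even, then $F'=E_{N,k}\wedge P_{2N}$. Here $g(P_{2N})\ne0$, because the normalization integral for $2N+1$ eigenvalues is a multiple of it. Subtract multiples of $P_{2N}$ from the $e_i$ and $f_i$ so that $g$ vanishes on them. This leaves $F'$ unchanged, and in the new basis $\iota_gF'=g(P_{2N})E_{N,k}$.

#### 2.1.3 Moment formulas valid for all weights

Let ${\rm Wr}$ be the linear map sending $\varphi_1\wedge\dots\wedge\varphi_m$ to $\det[\varphi_i^{(l-1)}(x)]$, and let $b:=(\prod_{l=0}^{m-1}l!)^{-1}$. Then $\langle\chi(x)^m\rangle=b\,{\rm Wr}\,F$. Take $\beta=1$ and $d$ even. Suppose that there are constants $c^\alpha_{ij}$ such that

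$$\kappa_d\cdots\kappa_{d+m-1}\langle\chi(x)^m\rangle=b\sum_{\alpha=1}^r{\rm Wr}\bigwedge_{i=1}^m\ \sum_{j=0}^{d+m-1}c^\alpha_{ij}P_j \tag{2.1.4}$$

for every weight and every skew-orthonormal sequence. By (2.1.3) this is possible with $r=\rho$. We prove that $r\ge\rho$.

Put $D:=d+m$ and $v:=\sqrt w$. Let $v_0$ equal $i+1$ on $[i,i+1)$ for $i=0,\dots,D$, and vanish elsewhere. Consider the map from $v$ to the restriction of $\langle\cdot,\cdot\rangle_1$ to $\mathcal P$, for bounded perturbations of $v_0$ on $[0,D+1]$. We claim that its differential at $v_0$ is onto the real anti-symmetric forms.

If it were not, some non-zero anti-symmetric polynomial $K(x,y)$, of degree less than $D$ in each variable, would satisfy

$$\int K(x,y)\,{\rm sign}(y-x)\,v_0(y)\,dy=0,\qquad 0\le x\le D+1. \tag{2.1.5}$$

On each step the left hand side is a polynomial in $x$. The polynomials on the two sides of the integer $i$ differ by $2\int_i^xK(x,y)dy$, which must then vanish identically for $i=1,\dots,D$. For $x$ not an integer, the polynomial $t\mapsto\int_t^xK(x,y)dy$ has degree at most $D$ and has the $D+1$ zeros $1,\dots,D,x$. Hence $K=0$, which proves the claim.

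By the implicit function theorem, every real triangular basis of $\mathcal P$ close to a skew-orthonormal basis for $v_0$ is skew-orthonormal for some weight. Let $\delta\in\Lambda^m\mathcal P$ be the difference between the sum of forms in (2.1.4) and the right hand side of (2.1.3), both written with $x^j$ in place of $P_j$. Then ${\rm Wr}(G\delta)=0$ for an open set of real triangular maps $G:x^j\mapsto P_j$. As this is a polynomial condition, it holds for all complex triangular $G$.

Suppose $\delta\ne0$. By the Lie–Kolchin theorem the span of the $G\delta$ contains a line stable under all triangular maps. The only such line is spanned by $1\wedge x\wedge\dots\wedge x^{m-1}$, whose Wronskian is not zero. So $\delta=0$, and $r\ge\rho$.

### 2.2 The lower bound

Let $V$ be the span of the $e_i$ and $f_i$. The isomorphism $\Lambda^{2k}V\to\Lambda^{2N-2k}V^*$ given by the volume form preserves decomposability, and sends $E_{N,k}$ to $E_{N,N-k}$ in the dual basis. This proves the symmetry in $n$ and $k$.

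A form $\xi\in\Lambda^{2k}V$ defines by contraction a linear map $\Lambda^kV^*\to\Lambda^kV$. If $\xi$ is decomposable, this map has rank at most $\binom{2k}k$. If $\xi$ has border rank $r$, it therefore has rank at most $r\binom{2k}k$.

For $\xi=E_{N,k}$ the map is invertible. A basis monomial of $\Lambda^kV^*$ consists of $i$ complete pairs, indexed by a set $I$, and of one member from each of $k-2i$ other pairs. Its image is, up to sign, the product of the partners of these single members with

$$\sum_{I'}\ \prod_{j\in I'}\omega_j. \tag{2.2.1}$$

Here $I'$ runs over the $i$-subsets which avoid both $I$ and the $k-2i$ broken pairs. The sign depends only on the single members.

The matrix of the map is thus a direct sum of disjointness matrices of the $i$-subsets of a set with $\nu=N-k+2i\ge2i$ elements. The eigenvalues of such a matrix are $(-1)^t\binom{\nu-i-t}{i-t}$, $0\le t\le i$ [10], and none is zero. Hence

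$$\underline\rho(N,k)\ge\binom{2N}{k}\Big/\binom{2k}{k}. \tag{2.2.2}$$

By symmetry $k$ may be replaced by $\ell$. Since $\binom{2N}\ell\ge2^\ell\binom N\ell$ and $\binom{2\ell}\ell\le4^\ell$, this gives (1.4). For $\ell\le1$ the bound equals $T$.

### 2.3 Shorter sums

We first construct blocks of terms of $E_{N,k}$ which need fewer determinants than they have terms. We then fill almost all of $E_{N,k}$ with such blocks.

#### 2.3.1 A block of terms

Let $J$ be the $2k\times2k$ matrix with $J_{2i-1,2i}=-J_{2i,2i-1}=1$ and all other entries zero. Let $W$ have the basis $e_1,f_1,\dots,e_p,f_p$, and put $\omega_W:=\sum_i e_i\wedge f_i$. By a *$(k,p)$-frame of size $r$* we mean numbers $\lambda_\alpha$ and vectors $z_u^\alpha\in W$, with $\alpha=1,\dots,r$ and $u=1,\dots,2k$, such that

$$\sum_{\alpha}\lambda_\alpha\,z_u^\alpha\wedge z_v^\alpha=J_{uv}\,\omega_W\qquad\text{for all }u,v. \tag{2.3.1}$$

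Put $\bar z:=\sum_\alpha\lambda_\alpha z^\alpha$. Adjoin the three members $\bar z$, $-\bar z$ and $0$, with coefficients $-\frac12$, $\frac12$ and $-\sum_\alpha\lambda_\alpha$. This does not change the left hand side of (2.3.1). The enlarged family, of size $r+3$, also satisfies

$$\sum_\alpha\lambda_\alpha=0,\qquad\sum_\alpha\lambda_\alpha z^\alpha_u=0. \tag{2.3.2}$$

Let $U$ have the basis $a_1,\dots,a_{2k}$, and put $\eta_i:=a_{2i-1}\wedge a_{2i}$. Take $s\le k$ copies $W_1,\dots,W_s$ of $W$. On $U\oplus W_1\oplus\dots\oplus W_s$ consider the block

$$\xi:=E_{k-s}(\eta_1,\dots,\eta_k)\wedge\omega_{W_1}\wedge\dots\wedge\omega_{W_s}, \tag{2.3.3}$$

which has $\binom ks p^s$ terms. We prove that *if a $(k,p)$-frame of size $r$ exists, then*

$$\text{border rank of }\xi\le(r+3)^s,\qquad\text{rank of }\xi\le(2k-2s+1)(r+3)^s. \tag{2.3.4}$$

Let $\iota_u$ be the contraction with the coordinate along $a_u$. For $z\in W^{2k}$ put $D_z:=\sum_u z_u\wedge\iota_u$. This derivation sends $a_u$ to $z_u$ and kills $W$. So $\exp(\epsilon D_z)$ is the substitution $a_u\mapsto a_u+\epsilon z_u$. Also $\frac12D_z^2=\sum_{u<v}z_u\wedge z_v\wedge\iota_v\iota_u$. For the enlarged frame, (2.3.1) and (2.3.2) give

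$$\sum_\alpha\lambda_\alpha\exp(\epsilon D_{z^\alpha})=\epsilon^2\,\omega_W\wedge\sum_{i=1}^k\iota_{2i}\iota_{2i-1}+O(\epsilon^3). \tag{2.3.5}$$

On a product of the $\eta$'s, the operator $\iota_{2i}\iota_{2i-1}$ removes the factor $\eta_i$, and gives zero if that factor is absent. Apply (2.3.5) to $\eta_1\wedge\dots\wedge\eta_k$ once for each copy $W_l$. Writing $z^{\alpha}_{u,l}$ for the copy of $z_u^\alpha$ in $W_l$, we get

$$\epsilon^{-2s}\sum_{\alpha_1,\dots,\alpha_s}\lambda_{\alpha_1}\cdots\lambda_{\alpha_s}\bigwedge_{u=1}^{2k}\Big(a_u+\epsilon\sum_{l=1}^sz^{\alpha_l}_{u,l}\Big)=s!\,\xi+O(\epsilon). \tag{2.3.6}$$

The left hand side has $(r+3)^s$ terms, which proves the first bound in (2.3.4). It is also a polynomial in $\epsilon$ of degree at most $2k-2s$. Its value at $0$ is therefore a linear combination of its values at $2k-2s+1$ non-zero points, which proves the second bound.

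Two devices used here come from fast matrix multiplication. The cancellation of the orders 0 and 1 is as in Coppersmith and Winograd [11], and the interpolation in $\epsilon$ is due to Bini [12].

#### 2.3.2 Frames from commutation relations

There is an obvious frame of size $kp$, with one member for each $\eta_i$ and each pair of $W$. The saving comes from frames of size about $2p$, whatever the value of $k$.

Suppose that $q\times p$ matrices $A_u$ and $p\times q$ matrices $B_u$ satisfy

$$B_uA_v-B_vA_u=J_{uv}\,I_p,\qquad u,v=1,\dots,2k. \tag{2.3.7}$$

These are anti-symmetric analogues of Hurwitz's equations for the composition of sums of squares. They yield *a $(k,p)$-frame of size $2q$*. Indeed, for $\mu=1,\dots,q$ put

$$\phi_u^\mu:=\sum_i(B_u)_{i\mu}\,e_i,\qquad \psi_u^\mu:=\sum_i(A_u)_{\mu i}\,f_i,$$

and take the members $\phi^\mu\pm\psi^\mu$ with coefficients $\pm\frac12$. The left hand side of (2.3.1) becomes

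$$\sum_\mu(\phi_u^\mu\wedge\psi_v^\mu-\phi_v^\mu\wedge\psi_u^\mu)=\sum_{i,j}(B_uA_v-B_vA_u)_{ij}\,e_i\wedge f_j=J_{uv}\,\omega_W.$$

To solve (2.3.7), let $X_{2i-1}:=\partial/\partial\zeta_i$ and $X_{2i}:=\zeta_i$ act on polynomials in $\zeta_1,\dots,\zeta_k$. Then $[X_u,X_v]=J_{uv}$. Let $\mathcal H_L$ be the space of polynomials of degree at most $L$. Take for $A_u$ the map $X_u:\mathcal H_L\to\mathcal H_{L+1}$. Take for $B_u$ the map $X_u$ on $\mathcal H_{L+1}$, followed by deletion of all terms of degree greater than $L$.

For $h\in\mathcal H_L$, the polynomial $(B_uA_v-B_vA_u)h$ is the truncation of $[X_u,X_v]h=J_{uv}h$, which is $J_{uv}h$ itself. So (2.3.7) holds with

$$p=\binom{L+k}{k},\qquad q=\binom{L+k+1}{k}=p\Big(1+\frac k{L+1}\Big). \tag{2.3.8}$$

#### 2.3.3 The case $k$ fixed and $n$ large

We use Rödl's theorem [13]. For fixed $1\le j\le k$, an $M$-element set has a family of $k$-subsets such that no $j$-subset lies in two of them, and only $o(M^j)$ of the $j$-subsets lie in none, as $M\to\infty$.

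Fix $k$, $L$ and $1\le s<k$. Put $j:=k-s$, and take $p$ and $q$ from (2.3.8). Setting $e_N=f_N=0$ shows that $\rho(N,k)$ is non-decreasing in $N$, so we may suppose that $p$ divides $N$. Cut $\omega_1,\dots,\omega_N$ into consecutive groups of $p$, and let $\Omega_i$ be the sum of the $i$-th group. Consider

$$\sum_{i_1<\dots<i_s}E_j(\omega_1,\dots,\omega_{p(i_1-1)})\wedge\Omega_{i_1}\wedge\dots\wedge\Omega_{i_s}. \tag{2.3.9}$$

Each term of $E_{N,k}$ occurs here at most once, since its $s$ largest indices determine $i_1,\dots,i_s$. A term which does not occur has two indices in one group. There are $O(N^{k-1})$ such terms.

Apply Rödl's theorem to each factor $E_j$ in (2.3.9). The factor becomes a sum of copies of $E_j(\eta_1,\dots,\eta_k)$ with no term in common, plus $o(N^j)$ single terms, uniformly in $i_1$. Thus $E_{N,k}$ is a sum of blocks (2.3.3) with no term in common, plus $o(N^k)$ single terms. The number of blocks is at most $\binom Nk\big/\big(\binom ksp^s\big)$.

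Now use (2.3.4) with $r=2q$. Let first $N\to\infty$ and then $L\to\infty$, so that $(2q+3)/p\to2$. We obtain

$$\limsup_{N\to\infty}\ \rho(N,k)\Big/\binom Nk\ \le\ (2k-2s+1)\,2^s\Big/\binom ks. \tag{2.3.10}$$

The same bound holds for $\underline\rho$ without the factor $2k-2s+1$. For example, $k=30$ and $s=10$ show that for $m=60$ and large $n$ the exact sum can be made more than 700 times shorter.

For $s=0$ and $s=k$ the inequality (2.3.10) is trivially true. Since $\sum_s\binom ks2^{-s}=(3/2)^k$, the best choice of $s$ gives, for every $k\ge0$,

$$\limsup_{N\to\infty}\ \rho(N,k)\Big/\binom Nk\ \le\ (2k+1)(k+1)\,(2/3)^k. \tag{2.3.11}$$

#### 2.3.4 The case of arbitrary $n$ and $k$

By symmetry we may assume $1\le k=\ell\le N/2$. For a positive integer $B$ put $R_B(\tau):=\sum_j\rho(B,j)\tau^j$. Cut the $\omega_i$ into $M=[N/B]$ groups of size $B$ and a remainder, and expand $E_k$ in the elementary symmetric functions of the groups. The rank of a product is at most the product of the ranks. Hence for every $\tau>0$

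$$\rho(N,k)\le\tau^{-k}\,R_B(\tau)^M\,(1+\tau)^{N-MB}. \tag{2.3.12}$$

*Proof of (ii).* By (2.3.11) there are $k_0\ge1$ and $B_0\ge k_0$ such that $\rho(B,k_0)\le\frac12\binom B{k_0}$ for all $B\ge B_0$. Take $t=k/N$, $\tau=t/(1-t)$ and $B=\lceil B_0/t\rceil$. Then $B_0\le Bt\le B_0+1$, and

$$\frac{R_B(\tau)}{(1+\tau)^B}\le1-\frac12\binom B{k_0}t^{k_0}(1-t)^{B-k_0}\le1-\frac12\,4^{-B_0-1}=:\theta_0. \tag{2.3.13}$$

Here we used $\binom B{k_0}\ge(B/k_0)^{k_0}$, and $1-t\ge4^{-t}$ for $0\le t\le\frac12$. Stirling's bounds give $\tau^{-k}(1+\tau)^N\le\sqrt{8k}\,\binom Nk$. Also $M\ge k/(B_0+1)-1$. Therefore

$$\rho(N,k)\le\sqrt{8k}\ \theta_0^{\,k/(B_0+1)-1}\,T,$$

which implies (1.5).

*Proof of (iii).* Choose, in this order:

- $\theta_1$ with $2/3<\theta_1<\theta$;
- $K$ with $(2j+1)(j+1)(2/3)^j<K\theta_1^j$ for all $j\ge0$;
- $\mu\ge1$ with $\theta_2:=\theta_1(K+1)^{1/\mu}<\theta$;
- $j_0$ with $\sum_{j>j_0}(2\mu+2)^j/j!\le1$.

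Take $\tau=k/(\theta_1N)$ and $B=\lceil\mu N/k\rceil$. Then $B\tau\le2\mu+2$ and $M\le k/\mu$. If $N/k$ is large enough, (2.3.11) gives $\rho(B,j)\le K\theta_1^j\binom Bj$ for all $j\le j_0$. Using $\rho(B,j)\le B^j/j!$ for the other $j$, we find

$$R_B(\tau)\le Ke^{\theta_1B\tau}+1\le(K+1)\,e^{\theta_1B\tau}.$$

Then (2.3.12) yields

$$\rho(N,k)\le e^{2\mu+2}\,\theta_2^k\,(eN/k)^k\le e^{2\mu+3}\sqrt k\,\Big(\frac{\theta_2}{1-k/N}\Big)^k\,T. \tag{2.3.14}$$

The last step uses $T\ge(N-k)^k/k!$ and $k!\le e\sqrt k\,(k/e)^k$. For $N/k$ large enough the bracket is at most $(\theta_2+\theta)/2<\theta$, and (iii) follows.

## 3. Special case of four or five characteristic polynomials

For $k=2$ the frames (2.3.8) are no better than the obvious ones, of size $2p$. Two other constructions lower this size to $8p/5$ and, in the limit, to $4p/3$.

### 3.1 An exact sum

With the Pauli matrices $\sigma_i$ one has $J=1\otimes i\sigma_2$. Let $\gamma_1,\dots,\gamma_5$ be

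$$\sigma_1\otimes1,\quad\sigma_3\otimes1,\quad\sigma_2\otimes\sigma_1,\quad\sigma_2\otimes\sigma_2,\quad\sigma_2\otimes\sigma_3. \tag{3.1}$$

They satisfy $\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}$ and $\gamma_i^TJ=J\gamma_i$. Put $(B_u)_{i\mu}:=\frac12(J\gamma_i)_{u\mu}$ and $(A_v)_{\mu j}:=(\gamma_j)_{\mu v}$. Since $(J\gamma_i\gamma_j)^T=-J\gamma_j\gamma_i$,

$$(B_uA_v-B_vA_u)_{ij}=\tfrac12\left(J\gamma_i\gamma_j+J\gamma_j\gamma_i\right)_{uv}=J_{uv}\,\delta_{ij}. \tag{3.2}$$

This is (2.3.7) with $p=5$ and $q=4$, so there is a $(2,5)$-frame of size 8. With $\omega_U:=\eta_1+\eta_2$ it gives

$$\sum_{\alpha=1}^8\lambda_\alpha\bigwedge_{u=1}^4(a_u+z_u^\alpha)=\omega_U\wedge\omega_W+\text{(other terms)}. \tag{3.3}$$

Each of the other terms contains either three of the four $a_u$, or three of the four $z_u^\alpha$ for one value of $\alpha$. So eight determinants replace the ten in $\omega_U\wedge\omega_W$, at the cost of these corrections. As in Pan's aggregation method [14], the corrections from many blocks can be collected together.

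Let $N=10M$, and cut the pairs into $M$ groups of ten. Each group splits into five spaces $U$ of two pairs, and also into two spaces $W$ of five pairs. There are $45M$ terms of $E_{N,2}$ inside the groups. The remaining terms form $10\binom M2$ products $\omega_U\wedge\omega_W$, with $U$ in an earlier group than $W$. Apply (3.3) to each of these products.

For a fixed $U$, the corrections containing three given vectors $a_u$ add up to one decomposable form. This makes four forms for each $U$. In the same way the other corrections make 32 forms for each $W$. Therefore

$$\rho(10M,2)\le45M+80\binom M2+4\cdot5M+32\cdot2M=40M^2+89M. \tag{3.4}$$

Taking $M=\lceil N/10\rceil$ gives the first part of (1.6).

### 3.2 The shortest limit of sums

Let $\dim W=6$. Consider the map from 16 vectors $z_u^\alpha\in W$, with $u,\alpha=1,\dots,4$, to the six 2-forms

$$\Omega_{uv}:=\sum_{\alpha=1}^4z_u^\alpha\wedge z_v^\alpha,\qquad u<v. \tag{3.5}$$

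We prove that *its image is dense in $(\Lambda^2W)^6$*. For a complex polynomial map it is enough to find one point at which the differential is onto.

Take $z_u^\alpha=c_{u\alpha}$, where $c$ is an anti-symmetric $4\times4$ matrix whose six upper entries form a basis of $W$. Let $X$ be a numerical $4\times4$ matrix and let $h\in W$. The variation $\delta z_u^\alpha=-X_{u\alpha}h$ gives

$$\delta\Omega_{uv}=h\wedge(Xc+cX^T)_{uv}. \tag{3.6}$$

Choose linear coordinates on the anti-symmetric $4\times4$ matrices in which the pfaffian is the sum of the six squares. Then $c$ becomes a basis $c_1,\dots,c_6$ of $W$, and $\Omega$ becomes $\Omega_1,\dots,\Omega_6$. As $X$ runs over the traceless matrices, the map $c\mapsto Xc+cX^T$ runs over all anti-symmetric $6\times6$ matrices. This is the isomorphism $\mathfrak{sl}_4\cong\mathfrak{so}_6$. The image of the differential therefore contains every variation of the form

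$$\delta\Omega_i=\sum_{j,l}\Gamma_{ijl}\,c_l\wedge c_j,\qquad\Gamma_{ijl}=-\Gamma_{jil}. \tag{3.7}$$

If (3.7) vanishes, then $\Gamma$ is also symmetric in its last two indices. In that case

$$\Gamma_{ijl}=\Gamma_{ilj}=-\Gamma_{lij}=-\Gamma_{lji}=\Gamma_{jli}=\Gamma_{jil}=-\Gamma_{ijl},$$

so $\Gamma=0$. This is the familiar argument for the uniqueness of the Levi-Civita connection. Both $\Gamma$ and $\delta\Omega$ range over spaces of dimension 90, so the differential is onto.

In particular $J_{uv}\omega_W$ is a limit of sums (3.5). For a space $W$ with any number $p$ of pairs, group the pairs in threes, setting any missing vectors equal to zero. Then (2.3.1) can be satisfied to arbitrary accuracy by families of size $4\lceil p/3\rceil$.

Enlarge such a family as in (2.3.2). The expansion leading to (2.3.5) shows that

$$\sum_{u<v}\Omega_{uv}\wedge\iota_v\iota_u(\eta_1\wedge\eta_2)$$

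has border rank at most $4\lceil p/3\rceil+3$, where $\Omega_{uv}$ now denotes the left hand side of (2.3.1). The same bound holds for the limit of these forms, which is $\omega_U\wedge\omega_W$.

Finally write

$$E_{N,2}=\omega_1\wedge\omega_2+(\omega_1+\omega_2)\wedge(\omega_3+\dots+\omega_N)+E_2(\omega_3,\dots,\omega_N). \tag{3.8}$$

Since $\lceil(N-2)/3\rceil\le N/3$, this gives $\underline\rho(N,2)\le\underline\rho(N-2,2)+4N/3+4$. By induction from $N=0$ and $N=1$, we get $\underline\rho(N,2)\le(N^2+8N)/3$. The lower bound (2.2.2) is $N(2N-1)/6$. This completes the proof of (1.6).

It remains to see that $\underline\rho<T$ whenever $\ell\ge2$. Every element of $\Lambda^4\mathbb C^8$ has border rank at most 5 [15]. For $\ell\ge2$ the form $E_{N,k}$ contains the six terms of $E_{4,2}\wedge\omega_5\wedge\dots\wedge\omega_{k+2}$, and hence $\underline\rho\le T-1$. This completes the proof of (i).

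## 4. Conclusion

For crossed averages, the count $T=\binom{n+k}{k}$ of Mehta and Normand cannot be lowered when $\min(n,k)\le1$. In general it exceeds the least possible count by a factor exponential in $\min(n,k)$, equations (1.4) and (1.5). The short sums come from the canonical commutation relations, equation (2.3.7), combined with a packing of subsets. For $m=4$ or $5$, and with limits allowed, the best factor tends to exactly $3/2$ as $n\to\infty$, equation (1.6).

Two constants are not determined here. For $1\ll k\ll n$ we have only placed the ratio $T/\rho$ between $(3/2)^{k-o(k)}$ and $2^k$. For $m=4$ or $5$ without limits, the coefficient of $n^2$ is only known to lie between $1/3$ and $2/5$.
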